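\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tE}{\tilde{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\qv}{d\langle B\rangle}

\begin{document}

\title{A converse to the relationship between maximum principle and dynamic
programming for a class of convex expectations in dimension one}
\author{Claude}
\date{Autonomous unpublished manuscript}
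\maketitle

\textbf{Abstract}. We determine how far the first-order relation of Li and Hu
between the maximum principle (MP) and the dynamic programming principle (DPP)
can be improved at a fixed time, for one-dimensional systems with $C^{1}$
coefficients. Under every convex $\tilde G$-expectation dominated by a
nondegenerate $G$-expectation, the value function is shown to be an indefinite
Riemann integral in the state variable. If $\tilde G$ has a corner and is
differentiable and strongly convex on some interval, this is the only additional
constraint: every Lipschitz indefinite Riemann integral, together with every
interval of adjoint values allowed by the inequality of Li and Hu, occurs along
an optimal trajectory. In particular, both jets can be empty during a whole time
interval. The corner is not needed when the interval of adjoint values is a
single point.

\section{Introduction}

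Peng's $G$-expectation describes a volatility that is only known to lie in an
interval. The convex $\tilde G$-expectations $\tE$ dominated by it allow, in
addition, a penalty on the volatility (see \cite{Peng}). Consider the problem of
minimizing $J(u)=Y_0^u$ for the one-dimensional system
\begin{equation}\label{sys}
\left\{
\begin{array}{l}
dX_t^u=h(t,X_t^u,u_t)\qv_t+\sigma(t,X_t^u,u_t)dB_t,\quad X_0^u=x_0,\\[2pt]
Y_t^u=\tE_t\left[\Phi(X_T^u)+\int_t^Tg(s,X_s^u,Y_s^u,u_s)\qv_s\right],
\end{array}\right.
\end{equation}
with continuously differentiable coefficients. Its DPP is due to Hu, Ji and Li
\cite{HJL}, and its MP to Li and Hu \cite{LH1}.

Under a linear expectation, the value function $V$, an optimal trajectory $X^*$
and the adjoint process $p$ satisfy
$D_x^{1,-}V(t,X_t^*)\subseteq\{p_t\}\subseteq D_x^{1,+}V(t,X_t^*)$ (see
\cite{NSW,YZ}). Under $G$-expectation, Li \cite{Li} found that at the initial
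time the point $p_t$ has to be replaced by an interval $[p_t,\bar p_t]$, and that
the super-jet may be empty. Li and Hu \cite{LH2} treated convex expectations and
an arbitrary time $t$. Under each model $P$ in which $Y_t^*=V(t,X_t^*)$, they
obtained
\begin{equation}\label{LH}
V(t,X_t^*+x)\le V(t,X_t^*)+\max(p_tx,\bar p_tx)+o(|x|)\quad\text{as }x\to0,
\quad P\text{-a.s.}
\end{equation}
Hence the sub-jet lies in $[p_t,\bar p_t]$, and $p_t$ belongs to the super-jet if
$p_t=\bar p_t$. Since (\ref{LH}) bounds $V$ from one side only, it leaves several
questions open. Is at least one of the jets nonempty? Does $V$ have one-sided
derivatives at $X_t^*$, at least when $p_t=\bar p_t$? More generally, which
triples $(V(t,X_t^*+\cdot),p_t,\bar p_t)$ can occur?

We answer these questions for generators with the following two properties.
\begin{description}
\item[(G1)] $\tilde G$ is differentiable and strongly convex on some open
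interval.
\item[(G2)] $\tilde G$ has a corner, that is, a point of nondifferentiability.
\end{description}
Both hold when the variance is free inside a band and quadratically penalized
outside it (Example \ref{ex}). Every nonlinear $C^2$ generator satisfies (G1).
Under (G1)--(G2), a Lipschitz function $W$ and numbers $a\le b$ form such a triple
at a time $t<T$ if and only if $W$ is an indefinite Riemann integral and
\begin{equation}\label{comp}
W(x)\le W(0)+\max(ax,bx)+o(|x|)\quad\text{as }x\to0.
\end{equation}
For $a=b$, (G1) alone suffices. Every Lipschitz function agrees up to $O(x^2)$
with an indefinite Riemann integral, so (\ref{LH}) is the only constraint on the
first-order behaviour of $V(t,\cdot)$ at $X_t^*$. The first two questions
therefore have negative answers. Our examples have $\sigma=0$. The necessity of
Riemann integrability is proved for every $\tilde G$ and for controlled, possibly
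degenerate, diffusion.

Building a control problem around a prescribed value function is known as
converse optimality (see, e.g., \cite{OISO}), and the profiles reachable by a
Hamilton--Jacobi equation with a fixed convex Hamiltonian are studied in
\cite{CPS,EZ}. Here the Hamiltonian is neither convex nor concave, and each
direction of the equivalence has its own difficulty.

In the construction, the data must be $C^1$, although the slope of $W$ may
oscillate at all scales. We remove the oscillation by stretching the line near a
null set, in infinitely many stages. The velocity field has an unbounded
derivative, but this derivative only multiplies smaller and smaller oscillations,
so the resulting Hamiltonian is $C^1$ in the state variable. The curvature in (G1)
then allows this Hamiltonian to be produced by a system of the form (\ref{sys}).

For the necessity, we estimate the upper Darboux sums of $\partial_xV$ along a
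monotone difference scheme. The diffusion has a favourable sign in this estimate,
but the corners of the Hamiltonian produce errors that do not vanish. We remove
them by tilting the Darboux sums along the corners. This is in the spirit of the
anisotropic regularization in \cite{Am}.

Section 2 collects the results that we use. Section 3 contains the construction,
the necessity theorem and their consequences. The estimates for the difference
scheme are proved in the appendix.

\section{Preliminaries}

We keep the setting of \cite{LH2}. Let $B$ be the canonical process on
$\Omega_T=C_0([0,T];\R)$, with filtration $(\mathcal F_t)$, and let
$G(a)=\frac12(\bar\sigma^2a^+-\underline\sigma^2a^-)$ with
$\bar\sigma\ge\underline\sigma>0$. The spaces $L_G^p(\Omega_t)$ and $M_G^p(0,T)$
are those of \cite{Peng}. The $G$-expectation is the supremum of $E_P$ over a
convex and weakly compact set $\cP$, and $P\mapsto E_P[\xi]$ is weakly continuous
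on $\cP$ for $\xi\in L_G^1(\Omega_T)$ (see \cite{DHP}). Under each $P\in\cP$ we
have $\qv_t=\gamma_tdt$ with $\underline\sigma^2\le\gamma_t\le\bar\sigma^2$.

Let $\tilde G$ be convex, with $\tilde G(0)=0$ and
$\tilde G(a_1)-\tilde G(a_2)\le G(a_1-a_2)$, and let $(\tE_t)$ be the consistent
convex expectation that it generates. Put $\Gamma(a)=\tilde G(2a)$. This is a
convex function with slopes in $[\underline\sigma^2,\bar\sigma^2]$. By Lemma 5.7
in \cite{HJL},
\begin{equation}\label{mart}
\tE_t\left[\int_t^T\eta_s\qv_s-\int_t^T\Gamma(\eta_s)ds\right]=0
\quad\text{for }\eta\in M_G^2(0,T).
\end{equation}

The admissible controls are the processes in $M_G^2(0,T;\R^m)$ with values in a
nonempty convex compact set $U$. The functions $h,\sigma,g,\Phi$ are continuous
and satisfy:
\begin{description}
\item[(A1)] Their derivatives with respect to $(x,y,v)$ exist and are jointly
continuous.
\item[(A2)] $h_x,h_v,\sigma_x,\sigma_v,g_y$ are bounded, and
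$|g_x|+|g_v|+|\Phi_x|\le L(1+|x|+|v|)$ for some $L$.
\end{description}
By a \emph{system} we mean a choice of $(U,h,\sigma,g,\Phi,x_0)$ with these
properties. Its value function $V(t,x)$ is the essential infimum of $Y_t^u$ when
the state starts from $x$ at time $t$.

\begin{theorem}[\cite{HJL}; see also Theorem 2.4 in \cite{LH2}]\label{DPP}
For every admissible $u$, $Y_t^u\ge V(t,X_t^u)$ quasi-surely. Among continuous
functions of polynomial growth, $V$ is the unique viscosity solution of
\begin{equation}\label{HJB}
\partial_tV+\inf_{v\in U}\tilde G(F(t,x,V,\partial_xV,\partial_{xx}^2V,v))=0,
\quad V(T,\cdot)=\Phi,
\end{equation}
where $F(t,x,a_1,a_2,a_3,v)=\sigma^2(t,x,v)a_3+2h(t,x,v)a_2+2g(t,x,a_1,v)$.
\end{theorem}

For $P,Q\in\cP$ and $\xi\in L_G^1(\Omega_T)$, set
\begin{gather*}
\alpha_t^T(Q)=\operatorname*{ess\,sup}_{\xi'\in L_G^1(\Omega_T)}
\big(E_Q[\xi'|\mathcal F_t]-\tE_t[\xi']\big)\quad\text{under }Q,\\
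\cP_\xi^*(t,P)=\{Q\in\cP:Q=P\text{ on }\mathcal F_t,\
E_Q[\xi|\mathcal F_t]-\alpha_t^T(Q)=\tE_t[\xi]\ P\text{-a.s.}\}.
\end{gather*}
Let $u^*$ be an optimal control, with solution $(X^*,Y^*)$ of (\ref{sys}). Write
$(p^Q,q^Q,N^Q)$ for the square integrable solution under $Q$ of the adjoint
equation
\begin{equation}\label{adj}
dp_s=-\{(h_x+g_y)p_s+\sigma_xq_s+g_x\}\qv_s+q_sdB_s+dN_s,\quad
p_T=\Phi_x(X_T^*).
\end{equation}
Here $N$ is a martingale orthogonal to $B$, and the coefficients are evaluated
along $(X^*,Y^*,u^*)$. Take
$\xi=\Phi(X_T^*)+\int_t^Tg(s,X_s^*,Y_s^*,u_s^*)\qv_s$. We denote by $p_t$ and
$\bar p_t$ the essential infimum and supremum under $P$ of $p_t^Q$ over
$Q\in\cP_\xi^*(t,P)$. Finally,
$\tilde{\cP}_t^*=\{P\in\cP:Y_t^*=V(t,X_t^*)\ P\text{-a.s.}\}$.

\begin{theorem}[\cite{LH2}, Proposition 3.3 and Step 7 in the proof of Theorem
3.5]\label{known}
\leavevmode
\begin{description}
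\item[(i)] $\cP_\xi^*(t,P)$ is nonempty for each $\xi\in L_G^1(\Omega_T)$. If
$\xi_n\to\xi$ in $L_G^1$ and $Q_n\in\cP_{\xi_n}^*(t,P)$ converges weakly to $Q$,
then $Q\in\cP_\xi^*(t,P)$.
\item[(ii)] Inequality (\ref{LH}) holds for each $P\in\tilde{\cP}_t^*$.
\end{description}
\end{theorem}

The super-jet $D_x^{1,+}V(t,x)$ is the set of $a$ with
$V(t,x+\varepsilon)\le V(t,x)+a\varepsilon+o(|\varepsilon|)$. The sub-jet
$D_x^{1,-}V(t,x)$ is defined by the reverse inequality.

We write $\partial W$ for the Clarke gradient of a locally Lipschitz function (see
\cite{Cl}). For $W:\R\to\R$, let $\omega_W(x)$ be the length of the interval
$\partial W(x)$. It is the limit, as $r\downarrow0$, of the diameter of the set of
difference quotients of $W$ on $[x-r,x+r]$. Thus $\omega_W$ is upper
semicontinuous, it is subadditive in $W$, and it vanishes identically if and only
if $W\in C^1$. Set
\[
\cR=\{W:\R\to\R\text{ locally Lipschitz}:\ \omega_W=0\text{ a.e.}\}.
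\]
This is a vector space containing the convex functions. Its elements are called
essentially smooth in \cite{BM}. They are exactly the indefinite integrals of
locally Riemann integrable functions. Indeed, $\max\partial W$ is continuous
wherever $\omega_W=0$, and $\omega_W$ vanishes at the continuity points of any
integrand of $W$, so Lebesgue's criterion applies.

\section{Main results}

Throughout, $C$ denotes a constant whose value may vary. We start with a
Hamiltonian that carries a function of $\cR$ to a $C^1$ function in finite time.

\begin{proposition}\label{flow}
Let $W_1\in\cR$ be Lipschitz with $W_1\le W_1(0)=0$, and let $s_1\in(0,T)$. There
is an $R>0$ such that, for every $\varepsilon>0$, there are continuous functions
$K(t,z,p)$ on $[0,T]\times\R^2$ and $\hat W(t,z)$ on $[0,T]\times\R$ with the
following properties.
\begin{description}
\item[(i)] $K$ is smooth for $t<T$, it vanishes for $t\le s_1$ and for $t=T$, and
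$|K|+|K_p|+|K_{pp}|\le\varepsilon$. The derivative $K_z$ is bounded and continuous
on $[0,T]\times\R^2$, and $K_{pz}$ is bounded on $[0,T']\times\R^2$ for $T'<T$.
Moreover $K(t,z,0)=0$ and $K_p(t,0,0)=0$.
\item[(ii)] $\hat W(t,\cdot)$ is $R$-Lipschitz and equals $W_1$ for $t\le s_1$.
Moreover $\hat W(T,\cdot)\in C^1$ and $\hat W(T,\cdot)\le\hat W(T,0)=0$.
\item[(iii)] If $\varphi\in C^1$ and $\hat W-\varphi$ has a local extremum at a
point of $(0,T)\times\R$, then $\varphi_t+K(t,z,\varphi_z)=0$ at that point.
\end{description}
\end{proposition}

\begin{proof}
Set $\delta_n=4^{1-n}(2\operatorname{Lip}W_1+1)$, $\tau_n=2^{-n}(T-s_1)$ and
$s_{n+1}=s_n+\tau_n$. Fix a smooth $\chi$ with $\chi(p)=p$ for $|p|\le1$ and
$\chi(p)=0$ for $|p|\ge2$. Suppose that $W_n=\hat W(s_n,\cdot)$ satisfies
\begin{equation}\label{ind}
W_n\in\cR,\quad\omega_{W_n}\le\delta_n,\quad W_n\le W_n(0)=0,
\end{equation}
as it does for $n=1$. We define $K$ and $\hat W$ on $[s_n,s_{n+1}]$.

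The set $Z=\{\omega_{W_n}\ge\delta_n/8\}$ is closed and null. Hence, for any
$\ell_n\in(0,1]$, there is a locally finite partition of $\R$ into intervals $I$
of length at most $\ell_n$, with endpoints outside $Z\cup\{0\}$, on each of which
the difference quotients of $W_n$ have diameter at most $2\delta_n$. Pick one such
quotient $\mu$ on $I$, and put
\[
(\mu_I,d_I)=
\begin{cases}(\mu,4\delta_n)&\text{if }|\mu|\ge8\delta_n,\\
(0,20\delta_n)&\text{otherwise,}\end{cases}
\qquad\chi_I(p)=d_I\,\chi\Big(\frac{p-\mu_I}{d_I}\Big).
\]
In both cases $W_n(z)-\mu_Iz$ is $(d_I/2)$-Lipschitz on $I$, and $\chi_I(0)=0$.

Choose a smooth $\Theta$ that vanishes at $0$ and near each partition point, with
$-\frac12\le\Theta'\le3$ and $\Theta'=3$ on $Z$. To obtain $\Theta'$ on $I$, take
a bump equal to $3$ on $Z\cap I$ whose support has small measure. Then subtract
bumps of height at most $\frac12$, supported off $Z$, so that the integrals over
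$I\cap(-\infty,0)$ and $I\cap(0,\infty)$ vanish.

Let $\theta$ be smooth, equal to $0$ near $s_n$ and to $1$ near $s_{n+1}$, with
$0\le\theta'\le2/\tau_n$. The map $\phi_t(z)=z+\theta(t)\Theta(z)$ is a
diffeomorphism of each $I$, and $\frac12\le\phi_t'\le4$. Its velocity
$\nu(t,\cdot)=\theta'(t)\Theta\circ\phi_t^{-1}$ satisfies
$|\nu|\le6\ell_n/\tau_n$, $|\nu_z|\le12/\tau_n$ and $\nu(t,0)=0$. For $z\in I$,
define
\[
K(t,z,p)=\nu(t,z)\chi_I(p),\qquad
\hat W(t,\phi_t(z))=W_n(z)+\mu_I(\phi_t(z)-z).
\]
The function $K$ is smooth, because $\nu$ vanishes near the partition points. We
have
\[
|K_z|\le C\frac{\delta_n}{\tau_n}\le C2^{-n},\quad
|K_{pz}|\le\frac C{\tau_n},\quad
|K|+|K_p|+|K_{pp}|\le C\frac{\ell_n}{\tau_n}(\delta_n+1+\delta_n^{-1}).
\]
Take $\ell_n$ so small that the last bound is at most $2^{-n}\varepsilon$. This
gives (i).

Next we check (\ref{ind}) for $W_{n+1}=\hat W(s_{n+1},\cdot)$. With
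$\phi=\phi_{s_{n+1}}$ we have
$\omega_{W_{n+1}}(\phi(z))=\omega_{W_n}(z)/\phi'(z)$. This vanishes a.e., and it
is at most $\delta_n/4$ both on $Z$ and off $Z$. The function
$\hat W(t,z)-\mu_Iz$ is $d_I$-Lipschitz on $I$. If $\mu_I=0$, then $W_{n+1}$ and
$W_n$ have the same range on $I$. If $\mu_I\ne0$, then $W_{n+1}$ is monotone on
$I$ and agrees with $W_n$ at the endpoints. So $W_{n+1}\le0$, and
$W_{n+1}(0)=0$ since $\phi(0)=0$.

For $t\in[s_n,s_{n+1}]$, the difference $\hat W(t,\cdot)-W_n$ is
$30\delta_n$-Lipschitz and vanishes at the partition points. Thus
$\hat W(t,\cdot)$ converges uniformly as $t\uparrow T$, and we may take
$R=\operatorname{Lip}W_1+40\delta_1$. The limit satisfies
$\omega_{\hat W(T,\cdot)}\le\delta_n+60\sum_{i\ge n}\delta_i$ for every $n$, so it
is $C^1$. This proves (ii).

Property (iii) is clear for $t\le s_1$, near the times $s_n$ and near the
partition points, since there $K=0$ and $\hat W$ does not depend on $t$. At an
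extremum with $z$ interior to $I$ we have $|\varphi_z-\mu_I|\le d_I$.
Differentiation along the flow $\phi_t$ gives
$\varphi_t+\nu(\varphi_z-\mu_I)=0$, which is (iii).
\end{proof}

We now state the first main result, the converse to (\ref{LH}).

\begin{theorem}\label{real}
Assume (G1). Let $t_0\in[0,T)$, let $W\in\cR$ be Lipschitz, and let $a\le b$
satisfy (\ref{comp}). If $a<b$, assume also (G2). Then there are a system with
$\sigma=0$ and an optimal control $u^*$ such that, for every $t\in[0,t_0]$,
\[
V(t,\cdot)=W,\qquad X_t^*=0,\qquad\tilde{\cP}_t^*=\cP,
\]
and $p_t=a$, $\bar p_t=b$, $P$-a.s., for every $P\in\cP$.
\end{theorem}

\begin{proof}
Fix $t_0<t_1<s_1<T$. The state will rest until $t_1$, and Proposition \ref{flow}
will act after $s_1$. We proceed in five steps.

Step 1: Reduction to a function with a maximum at $0$.

Let $\kappa_0$ lie in an open interval on which $\Gamma$ is differentiable and
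strongly convex, and put $\gamma^0=\Gamma'(\kappa_0)$. If $a<b$, let $\kappa_1$ be
a corner of $\Gamma$; otherwise let $\kappa_1=\kappa_0$. Write
$\partial\Gamma(\kappa_1)=[\gamma^-,\gamma^+]$. Choose continuous functions
$\beta_1,\beta_2\ge0$ with disjoint compact supports in $(t_0,t_1)$ such that
\[
(\gamma^+-\gamma^-)\int_0^T\beta_1dt=b-a,\qquad\gamma^0\int_0^T\beta_2dt=1,
\]
taking $\beta_1=0$ if $a=b$. Put
$e=a-\gamma^-\int\beta_1=b-\gamma^+\int\beta_1$. Let $\kappa(t)$ be continuous,
equal to $0$ on $[0,t_0]$, to $\kappa_1$ on $\operatorname{supp}\beta_1$, and to
$\kappa_0$ on $\operatorname{supp}\beta_2\cup[t_1,T]$.

By (\ref{comp}), there is a bounded continuous nondecreasing $\rho$ with
$\rho(0)=0$ such that $W(x)-W(0)\le\max(ax,bx)+|x|\rho(|x|)$ for all $x$. Define
\begin{gather*}
\psi(x)=ex+\int_0^{2|x|}\rho(r)dr,\qquad
k(t,x)=\kappa(t)+\beta_1(t)x+\beta_2(t)\psi(x),\\
S(x)=\int_0^T[\Gamma(k(t,x))-\Gamma(\kappa(t))]dt.
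\end{gather*}
The function $\psi$ is convex, Lipschitz and $C^1$, with $\psi'(0)=e$. Hence $S$
is convex and Lipschitz. The convexity of $\Gamma$ gives
\[
S(x)\ge\max(ax,bx)-ex+\psi(x)\ge W(x)-W(0).
\]
So $W_1=W-W(0)-S$ satisfies the assumptions of Proposition \ref{flow}. Let $R$ be
the corresponding constant.

Step 2: Definition of the system.

Put $\Gamma_0=\Gamma(\kappa_0)$ and $\Psi=\Gamma^{-1}$. Choose $c_0>0$ such that
$\Psi$ is $C^1$ and strongly concave on $[\Gamma_0-2c_0R,\Gamma_0+2c_0R]$. Note
that $0<\Psi'\le\underline\sigma^{-2}$. Take $K,\hat W$ from Proposition
\ref{flow} with $\varepsilon<\min(c_0R,c_0/2)$, and set
\[
f(t,z,p)=\Psi(\Gamma_0+c_0p+K(t,z,p)),\quad|p|\le R.
\]
In the product $f_p=\Psi'(\Gamma_0+c_0p+K)(c_0+K_p)$, the first factor decreases
in $p$ at a rate bounded below independently of $\varepsilon$. The second is
$\varepsilon$-Lipschitz and at least $c_0/2$. We fix $\varepsilon$ so small that
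$f$ is strictly concave in $p$. Let
\[
U=[0,2\underline\sigma^{-2}],\qquad
g^0(t,z,v)=\max_{|p|\le R}\{f(t,z,p)-c_0vp\}.
\]
The maximizer $\hat p(t,z,v)$ is unique, hence continuous. By the envelope
theorem, $g^0_z=f_z(t,z,\hat p)$ and $g^0_v=-c_0\hat p$, and both are bounded and
continuous. For $v=f_p(t,z,p)/c_0$, which lies in $U$, the maximizer is $p$.
Therefore
\begin{equation}\label{dual}
\min_{v\in U}\{c_0vp+g^0(t,z,v)\}=f(t,z,p)\quad\text{for }|p|\le R.
\end{equation}

Let $c:[0,T]\to[0,c_0]$ be continuous, equal to $0$ on $[0,t_1]$ and to $c_0$ on
$[s_1,T]$. Put $m(t)=\int_0^tc(s)ds$ and $C_0=W(0)-\int_0^T\Gamma(\kappa(t))dt$.
Our system is
\begin{gather*}
x_0=0,\qquad h=c(t)v,\qquad\sigma=0,\\
g=g^0(t,x-m(t),v)+k(t,x)-\kappa_0,\qquad\Phi(x)=C_0+\hat W(T,x-m(T)).
\end{gather*}
It satisfies (A1)--(A2).

Step 3: The value function.

Using (\ref{dual}) separately on $[0,t_1]$, $[t_1,s_1]$ and $[s_1,T]$, we find
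that the nonlinear term of (\ref{HJB}) at the slope $p$ is
\[
\Gamma\Big(\min_{v\in U}\{hp+g\}\Big)=\Gamma(k(t,x))+c(t)p+K(t,x-m(t),p).
\]
This holds for $|p|\le R$, and for all $p$ if $t\le t_1$. We claim that
\begin{equation}\label{val}
V(t,x)=C_0+\hat W(t,x-m(t))+\int_t^T\Gamma(k(s,x))ds.
\end{equation}
Call the right side $\tilde V$. Let $\varphi\in C^1$, and let $\tilde V-\varphi$
have a local extremum at $(t,x)$ with $0<t<T$. If $t>t_1$, the integral equals
$(T-t)\Gamma_0$. Then $|\varphi_x|\le R$, and Proposition \ref{flow}(iii) gives
\[
\varphi_t+\Gamma_0+c(t)\varphi_x+K(t,x-m(t),\varphi_x)=0.
\]
If $t\le t_1$, we differentiate at $t'=t$ the identity
\[
\tilde V(t',x+m(t'))=C_0+W_1(x)+\int_{t'}^T\Gamma(k(s,x))ds,\quad t'<s_1,
\]
and get $\varphi_t+\Gamma(k(t,x))=0$. Thus $\tilde V$ is a viscosity solution of
(\ref{HJB}) with linear growth, and Theorem \ref{DPP} proves (\ref{val}). In
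particular $V(t,\cdot)=W(0)+W_1+S=W$ for $t\le t_0$.

Step 4: An optimal control.

Consider the feedback
\[
v^*(t,z)=\frac{f_p(t,z,0)}{c_0}=\frac1{\gamma^0}\Big(1+\frac{K_p(t,z,0)}{c_0}\Big).
\]
It is Lipschitz in $z$, uniformly for $t\le T'<T$. So the closed-loop equation
with $u_t^*=v^*(t,X_t^*-m(t))$ has a unique solution on $[0,T)$, and
$u^*I_{[0,T')}\in M_G^2(0,T)$. Since $u^*$ is bounded, letting $T'\uparrow T$
shows that it is admissible.

We have $X_t^*=0$ for $t\le t_1$. Since $\hat p(t,z,v^*(t,z))=0$ and
$K(t,\cdot,0)=0$, along $(X^*,u^*)$ we get
\begin{equation}\label{along}
g=\kappa(t),\qquad g_x=\beta_1(t)+e\beta_2(t).
\end{equation}
Now $\Phi\le C_0$. Hence Theorem \ref{DPP}, (\ref{mart}) and (\ref{val}) give
\begin{equation}\label{opt}
V(t,0)\le Y_t^*\le C_0+\int_t^T\Gamma(\kappa(s))ds=V(t,0)\quad\text{for }t\le t_1.
\end{equation}
So $u^*$ is optimal, and $\tilde{\cP}_t^*=\cP$ for $t\le t_1$.

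Step 5: Computation of $p_t$ and $\bar p_t$.

Fix $t\le t_0$ and $P\in\cP$. For $\lambda\in\R$, put
$\kappa^\lambda=\kappa+\lambda\beta_1$ and
$\xi^\lambda=\Phi(X_T^*)+\int_t^T\kappa^\lambda(s)\qv_s$. By (\ref{along}),
$\xi^0$ is the random variable in the definition of $p_t$ and $\bar p_t$.
Conditioning at $t_1$ and using (\ref{opt}) and (\ref{mart}), we obtain
$\tE_t[\xi^\lambda]=C_0+\int_t^T\Gamma(\kappa^\lambda)ds$. Therefore, for
$Q\in\cP^*_{\xi^\lambda}(t,P)$ and $\eta\in M_G^2(0,T)$,
\[
E_Q\Big[\int_t^T(\eta_s\gamma_s-\Gamma(\eta_s))ds\Big]\le E_Q[\alpha_t^T(Q)]
\le E_Q\Big[\int_t^T(\kappa^\lambda(s)\gamma_s-\Gamma(\kappa^\lambda(s)))ds\Big].
\]
By density, this extends to all bounded progressively measurable $\eta$. It
follows that
\begin{equation}\label{gam}
\gamma_s\in\partial\Gamma(\kappa^\lambda(s))\quad\text{for a.e. }s\in[t,T],\
Q\text{-a.s.}
\end{equation}

Take $\lambda=0$. Then $\gamma_s=\gamma^0$ a.e. on
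$\operatorname{supp}\beta_2\cup[t_1,T]$. So $z_s=X_s^*-m(s)$ solves
$\dot z_s=K_p(s,z_s,0)$ with $z_{t_1}=0$. As $K_p(s,0,0)=0$, we get $z\equiv0$,
and hence $\Phi_x(X_T^*)=0$, $Q$-a.s. By (\ref{adj}), (\ref{along}) and
(\ref{gam}),
\[
p_t^Q=e+E_Q\Big[\int_t^T\beta_1(s)\qv_s\Big|\mathcal F_t\Big]\in[a,b].
\]
Next take $Q_n\in\cP^*_{\xi^{1/n}}(t,P)$. By (\ref{gam}), $\gamma_s\ge\gamma^+$
under $Q_n$ wherever $\beta_1(s)>0$. By Theorem \ref{known}(i), a weak limit point
$Q$ of $(Q_n)$ belongs to $\cP^*_{\xi^0}(t,P)$. It satisfies
$E_Q[p_t^Q]\ge e+\gamma^+\int\beta_1=b$, so $p_t^Q=b$. Thus $\bar p_t=b$. The
choice $\lambda=-1/n$ gives $p_t=a$.
\end{proof}

\begin{remark}
If the same coefficients are used with a linear expectation, the costs of the
individual controls have locally equicontinuous derivatives in $x$. The value
function is then locally semiconcave with a modulus, so it has one-sided
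derivatives and nonempty super-jets (see \cite{CS}). The irregularity in Theorem
\ref{real} therefore comes from the convex expectation. We do not decide whether
it can also occur with $C^2$ coefficients, or for $\tilde G=G$, which does not
satisfy (G1).
\end{remark}

We turn to the necessity of the condition $W\in\cR$. From here to the end of the
proof of Theorem \ref{nec}, $\tilde G$ and the system are arbitrary. To obtain
bounded coefficients, put $\varrho(x)=1/\cosh x$, $\tau=\tanh x$ and
$\hat V(s,x)=\varrho(x)^3V(T-s,\sinh x)$. Equation (\ref{HJB}) becomes
$\partial_s\hat V=\cH(s,x,\hat V,\partial_x\hat V,\partial_{xx}^2\hat V)$, where
\begin{gather*}
\cH(s,x,y,p,z)=\varrho^3\,\tilde G\Big(\min_{v\in U}\varphi(s,x,y,p,z,v)\Big),\\
\varphi=F\big(T-s,\sinh x,\varrho^{-3}y,\varrho^{-2}(p+3\tau y),
\varrho^{-1}(z+5\tau p+3(1+\tau^2)y),v\big).
\end{gather*}
The function $\cH$ is continuous and nondecreasing in $z$. Let $\partial\cH$ be
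its Clarke gradient in $(x,y,p,z)$. By (A2), there is a constant $\Lambda$ such
that every $\zeta\in\partial\cH(s,x,y,p,z)$ satisfies
\begin{equation}\label{str}
|\zeta_2|+|\zeta_3|+|\zeta_4|\le\Lambda,\qquad
|\cH|+|\zeta_1|\le\Lambda(\varrho(x)+|y|+|p|+|z|).
\end{equation}

The next proposition says that a curve is almost everywhere tangent to the corners
of $\cH$ that it meets, even if one of its components is only measurable. It is
related to the rectifiability of singular sets of semiconcave functions (see
Chapter 4 in \cite{CS}).

\begin{proposition}\label{tan}
Fix $s$. Let $\Xi=(\Xi_1,\Xi_2,\pi,\Xi_4):\R\to\R^4$, where $\pi$ is measurable
and the other components are locally Lipschitz. Let $\pi'$ be the approximate
derivative of $\pi$ where this exists and is finite, and $0$ elsewhere. Then, for
a.e. $x$, the number $\zeta\cdot\Xi'(x)$ is the same for all
$\zeta\in\partial\cH(s,\Xi(x))$.
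\end{proposition}

\begin{proof}
We omit $s$. Let $f=\min_v\varphi(\cdot,v)$, and let $A(x)$ be the set of
minimizers at $\Xi(x)$. We first show that $\nabla\varphi(\Xi(x),v)\cdot\Xi'(x)$
is constant on $A(x)$ for a.e. $x$. Take measurable selections $v_1,v_2$ of $A$
that maximize and minimize this quantity, and put
$\mathbf n=\nabla\varphi(\Xi,v_1)-\nabla\varphi(\Xi,v_2)$. By Lusin's theorem, it
suffices to prove $\mathbf n\cdot\Xi'=0$ a.e. on a compact set $E$ on which
$\pi,v_1,v_2$ are continuous and $\Xi_1,\Xi_2,\Xi_4$ are differentiable.

Let $x'\to x$ in $E$, and write $\delta$ for increments from $x$ to $x'$. For
$i=1,2$,
\[
\varphi(\Xi(x'),v_i(x'))-\varphi(\Xi(x),v_i(x'))\le\delta(f\circ\Xi)
\le\varphi(\Xi(x'),v_i(x))-\varphi(\Xi(x),v_i(x)).
\]
By (A1), both bounds equal
$\nabla\varphi(\Xi(x),v_i(x))\cdot\delta\Xi+o(|\delta\Xi|)$. Hence
\begin{equation}\label{orth}
\mathbf n(x)\cdot\delta\Xi=o(|\delta x|+|\delta\pi|).
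\end{equation}
If $x$ is a density point of $E$ and $\mathbf n_3(x)\ne0$, then (\ref{orth}) shows
that $\pi$ is approximately differentiable at $x$ and that
$\mathbf n(x)\cdot\Xi'(x)=0$.

On $E_0=\{x\in E:\mathbf n_3=0,\ \mathbf n\cdot\Xi'\ne0\}$, (\ref{orth}) gives
$|\delta x|=o(|\delta\pi|)$. Suppose that $|E_0|>0$. By Egorov's theorem, there is
a compact $E_1\subseteq E_0$ of positive measure on which this relation is uniform
and $|\delta x|\le|\delta\pi|$ for all pairs. For each $\varepsilon>0$ we then
have $|\delta x|\le\varepsilon|\delta\pi|$ on $E_1$ whenever $|\delta\pi|$ is
small. Cutting a bounded interval that contains $\pi(E_1)$ into short pieces, we
get $|E_1|\le C\varepsilon$. This is a contradiction, and the first claim follows.

Let $\kappa$ be one of the countably many corners of $\tilde G$. Apply the claim
to $\min(f,\kappa)$, by adding to $U$ an isolated point at which $\varphi=\kappa$.
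It shows that $\nabla\varphi(\Xi(x),v)\cdot\Xi'(x)=0$ on $A(x)$ for a.e. $x$ with
$f(\Xi(x))=\kappa$. The proposition now follows from Clarke's rules for products,
compositions and minima (Sections 2.3 and 2.8 in \cite{Cl}), which give
\[
\partial\cH\subseteq\big((\varrho^3)'\tilde G(f),0,0,0\big)
+\varrho^3\operatorname{co}\{\theta\nabla\varphi(\cdot,v):
\theta\in\partial\tilde G(f),\ v\in A(x)\}
\]
at the point $\Xi(x)$.
\end{proof}

Our second main result needs neither (G1) nor (G2).

\begin{theorem}\label{nec}
For every system satisfying (A1)--(A2) and every $t\in[0,T]$, we have
$V(t,\cdot)\in\cR$.
\end{theorem}

\begin{proof}
It suffices to prove that $\hat V(s,\cdot)\in\cR$ for each $s$. We use five steps.

Step 1: A monotone scheme.

Let $\Delta$ be a negative power of $2$, and $x_j=j\Delta$ for $j\in\mathbb Z$.
Consider
\begin{equation}\label{sch}
\dot y_j=\cS_j(w_{j-1},w_j),\qquad y_j(0)=\hat V(0,x_j),\qquad
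w_j=\frac{y_{j+1}-y_j}\Delta,
\end{equation}
where
\[
\cS_j(p,p')=\cH\Big(s,x_j,y_j(s),p',\frac{p'-p}\Delta\Big)+\Lambda(p'-p).
\]
By (\ref{str}), $\cS_j$ is nonincreasing in $p$ and nondecreasing in $p'$. In the
appendix we show that the linear interpolations of $y$ converge locally uniformly
to $\hat V$ as $\Delta\to0$. We also show that, with $C$ independent of $\Delta$,
$x\in\R$ and $\ell\ge1$,
\begin{gather}
|y_j|+|w_j|\le C\varrho(x_j),\label{bd}\\
s\mapsto\max_j\{\pm w_j(s)-\ell(x_j-x)^2\}-C\ell s\quad\text{is nonincreasing.}
\label{mon}
\end{gather}

By Helly's theorem, we may restrict $\Delta$ to a sequence along which the maxima
in (\ref{mon}) converge for all $s$, all rational $x$ and all integers $\ell\ge1$.
Define
\[
\overline w(s,x)=\lim_{r\downarrow0}\limsup_{\Delta\to0}\max_{|x_j-x|\le r}w_j(s),
\qquad
\underline w(s,x)=\lim_{r\downarrow0}\liminf_{\Delta\to0}\min_{|x_j-x|\le r}w_j(s).
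\]
These are Borel functions bounded by $C\varrho$. Difference quotients of $\hat V$
are limits of averages of the $w_j$, so the Clarke gradient of $\hat V(s,\cdot)$
lies in $[\underline w,\overline w]$. Our goal is to show that
$\overline w(s,\cdot)=\underline w(s,\cdot)$ a.e.

For every bounded open interval $I$,
\begin{equation}\label{low}
\liminf_{\Delta\to0}\max_{x_j\in I}w_j(s)\ge\sup_I\overline w(s,\cdot).
\end{equation}
Indeed, given $x'\in I$ and $\varepsilon>0$, take a large integer $\ell$ and a
rational $x$ with $\ell(x-x')^2\le\varepsilon$. Then
$\max_j\{w_j-\ell(x_j-x)^2\}$ is attained in $I$ for small $\Delta$. Its upper
limit is at least $\overline w(s,x')-\varepsilon$, and this upper limit is a
limit.

Step 2: An estimate for the tilted upper sums.

Let $\lambda(s,x)=\lambda^1(s,x)+\varepsilon\varrho(x)$, where
$\lambda^1\in C_c^\infty(\R^2)$ and $\varepsilon\in(0,1)$ will be chosen in Step
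4. Constants denoted by $C_\lambda$ may depend on $\lambda$. Let $r=n\Delta\le1$
be a power of $2$, and set
\begin{gather*}
\mu_j=\int_0^{x_j}\lambda(s,x)dx,\qquad\tilde w_j=w_j-\mu_j,\qquad
M_j=\max(\tilde w_j,\dots,\tilde w_{j+n}),\\
\tilde{\cS}_j(p,p')=\cS_j(p+\mu_{j-1},p'+\mu_j),\qquad H_j(p)=\tilde{\cS}_j(p,p),
\qquad D_{ij}=\frac{H_{i+1}(M_j)-H_i(M_j)}\Delta.
\end{gather*}
Let $\cD^{r,\Delta}(s,x)$ be the diameter of
$\{D_{ij}:|x_i-x|\le2r,\ |x_j-x|\le2r\}$. We prove that, for a.e. $s$,
\begin{equation}\label{key}
\frac d{ds}\sum_j\Delta(M_j-\tilde w_j)\le5\int_\R\cD^{r,\Delta}(s,x)dx+C_\lambda r.
\end{equation}
Note first that
\begin{equation}\label{tilt}
|M_j+\mu_i-\max(w_j,\dots,w_{j+n})|\le C_\lambda r\varrho(x_j)\quad
\text{if }|x_i-x_j|\le5r.
\end{equation}
Together with (\ref{str}) and (\ref{bd}), this shows that for fixed $\Delta$ all
the summands below decay exponentially in $|j|$. We may therefore differentiate
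and rearrange the sums. By (\ref{sch}),
\begin{equation}\label{cons}
\Delta\frac{d\tilde w_i}{ds}=\tilde{\cS}_{i+1}(\tilde w_i,\tilde w_{i+1})
-\tilde{\cS}_i(\tilde w_{i-1},\tilde w_i)-\Delta\dot\mu_i.
\end{equation}

Fix a time at which all $M_j$ are differentiable. If $M_{j'}>M_{j'-1}$, then
$M_{j'}=\tilde w_{j'+n}$, and so $M_{j'}\le M_{j'+1}\le\dots\le M_{j'+n}$. Put
$e_j=n$ if there is such a $j'$ in $[j-n,j]$, and $e_j=0$ otherwise. Then $e_j=n$
when $M_j>M_{j-1}$, and $e_j=0$ when $M_j<M_{j-1}$. Every run of the value $n$ has
length at least $n+1$, so $e_j$ changes at most twice among $n+1$ consecutive
indices. Define
\[
k_j=j+e_j,\qquad\Pi_j=\tilde{\cS}_{k_j}(M_{j-1},M_j).
\]
Choose $i=i(j)\in[j,j+n]$ with $\tilde w_i=M_j$. Then $\dot M_j=d\tilde w_i/ds$
and $\tilde w_{i\pm1}\le M_{j\pm1}$. We claim that
\begin{align}
\tilde{\cS}_{i+1}(M_j,\tilde w_{i+1})-H_{i+1}(M_j)&\le\Pi_{j+1}-H_{k_{j+1}}(M_j),
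\label{c1}\\
\tilde{\cS}_i(\tilde w_{i-1},M_j)-H_i(M_j)&\ge\Pi_j-H_{k_j}(M_j).\label{c2}
\end{align}

If $M_{j+1}<M_j$, then $i=j$ and $k_{j+1}=i+1$, and (\ref{c1}) follows from
monotonicity. If $M_{j+1}\ge M_j$, the right side of (\ref{c1}) is nonnegative.
The left side is nonpositive unless $\tilde w_{i+1}>M_j$. In that case $i=j+n$,
$\tilde w_{i+1}=M_{j+1}$ and $k_{j+1}=i+1$, so equality holds.

If $M_{j-1}<M_j$, then $i=j+n=k_j$, and (\ref{c2}) follows from monotonicity. If
$M_{j-1}\ge M_j$, the right side of (\ref{c2}) is nonpositive. The left side is
nonnegative unless $\tilde w_{i-1}>M_j$. In that case $i=j=k_j$ and
$\tilde w_{i-1}=M_{j-1}$, so equality holds.

Insert (\ref{c1}) and (\ref{c2}) in (\ref{cons}) and sum over $j$. The terms
$\Pi_j$ telescope, as do the terms $\tilde{\cS}_j$ in
$\sum_j\Delta\,d\tilde w_j/ds$. Since
$\sum_j\Delta|\dot\mu_{i(j)}-\dot\mu_j|\le C_\lambda r$, the left side of
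(\ref{key}) is at most
\begin{equation}\label{err}
\sum_j\big\{\Delta D_{i(j)j}-H_{k_{j+1}}(M_j)+H_{k_j}(M_j)\big\}+C_\lambda r.
\end{equation}
For $l\in\mathbb Z$, put $c_l=D_{ln,ln}$, and let $d_l$ be the diameter of
$\{D_{ij}:(l-1)n\le i,j\le(l+2)n\}$. On the block $ln\le j<(l+1)n$ we have
$\sum|k_{j+1}-k_j|\le3n$. Write each $H_{k_{j+1}}(M_j)-H_{k_j}(M_j)$ as a signed
sum of terms $\Delta D_{ij}$, and replace every $D_{ij}$ by $c_l$. The
contribution of the block to (\ref{err}) is then at most
\[
\Delta c_l(e_{ln}-e_{(l+1)n})+4rd_l.
\]
Summation by parts bounds the sum of the first terms by
$\sum_lr|c_l-c_{l-1}|\le\sum_lrd_l$. Finally, $d_l\le\cD^{r,\Delta}(s,x)$ for
$x\in[lr,(l+1)r]$. This proves (\ref{key}).

Step 3: The limit $\Delta\to0$, followed by $r\to0$.

Put $\lambda_i=(\mu_i-\mu_{i-1})/\Delta$, so that
$H_i(p)=\cH(s,x_i,y_i,p+\mu_i,\lambda_i)+\Lambda\Delta\lambda_i$. Lebourg's mean
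value theorem (Theorem 2.3.7 in \cite{Cl}) gives
\[
D_{ij}=\zeta\cdot\Big(1,w_i,\lambda_{i+1},\frac{\lambda_{i+1}-\lambda_i}\Delta\Big)
+\Lambda(\lambda_{i+1}-\lambda_i).
\]
Here $\zeta$ belongs to $\partial\cH$ at a point of the segment from
$(x_i,y_i,M_j+\mu_i,\lambda_i)$ to
$(x_{i+1},y_{i+1},M_j+\mu_{i+1},\lambda_{i+1})$. In particular
$\cD^{r,\Delta}\le C_\lambda\varrho$.

Let $x$ be a Lebesgue point of $\overline w(s,\cdot)$ at which $\hat V(s,\cdot)$
is differentiable. Divide $[x-2r,x+3r]$ into ten intervals of length $r/2$. Each
window $[x_j,x_j+r]$ with $|x_j-x|\le2r$ contains one of them, and the averages of
$\overline w$ over them tend to $\overline w(s,x)$. By (\ref{low}), (\ref{tilt})
and the definition of $\overline w$, the numbers $M_j+\mu_i$ tend to
$\overline w(s,x)$ in the iterated limit, uniformly in the indices concerned.
Since $\partial\cH$ is upper semicontinuous, we obtain
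\[
\limsup_{r\to0}\limsup_{\Delta\to0}\cD^{r,\Delta}(s,x)
\le2\Lambda(\overline w-\underline w)(s,x)+\cD_\lambda(s,x),
\]
where
\[
\cD_\lambda=\operatorname{diam}\{\zeta\cdot(1,\partial_x\hat V,\lambda,
\partial_x\lambda):\zeta\in\partial\cH(s,x,\hat V,\overline w,\lambda)\}.
\]
This function is measurable, being a sum of two Clarke directional derivatives.

Integrate (\ref{key}) over $[0,\bar s]$. At $s=0$ the sum on the left tends to
$0$, because $\hat V(0,\cdot)\in C^1$. At $s=\bar s$ we use $\sum_jw_j=0$,
(\ref{tilt}), (\ref{low}) and Fatou's lemma. They show that the lower limit of the
sum as $\Delta\to0$ is at least $\int\overline w(\bar s,x+r/2)dx-C_\lambda r$.
Applying Fatou's lemma to the right side as well, we get
\begin{equation}\label{up}
\int_\R\overline w(\bar s,x)dx\le
\int_0^{\bar s}\!\!\int_\R\big[10\Lambda(\overline w-\underline w)+5\cD_\lambda\big]dxds.
\end{equation}

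Step 4: Choice of the tilt.

Let $\lambda^0(s,x)$ be the approximate $x$-derivative of $\overline w$ where this
exists and is finite, and $0$ elsewhere. It is measurable (see Chapter IX, Section
11 in \cite{Saks}), and it does not depend on $\lambda$. Proposition \ref{tan},
applied to the curve $x\mapsto(x,\hat V,\overline w,\lambda)$, gives
\begin{equation}\label{d1}
\cD_\lambda\le2\Lambda|\lambda-\lambda^0|\quad\text{a.e.}
\end{equation}
Now fix $(s,x)$ and apply it to the line
$z\mapsto(x,\hat V(s,x),\overline w(s,x),z)$. For a.e. $z$, all elements of
$\partial\cH$ at this point have the same fourth component. By Fubini's theorem,
for given $\lambda^1$ and a.e. $\varepsilon$, this holds at $z=\lambda(s,x)$ for
a.e. $(s,x)$. For such $\varepsilon$ the term $\zeta_4\partial_x\lambda$ does not
contribute to $\cD_\lambda$, and (\ref{str}) gives
\begin{equation}\label{d2}
\cD_\lambda\le C(\varrho+|\lambda|)\quad\text{a.e.},
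\end{equation}
with $C$ independent of $\lambda$.

Let $E_N=\{(s,x):|x|+|\lambda^0(s,x)|\le N\}$. Using (\ref{d1}) on $E_N$ and
(\ref{d2}) on its complement, we find
\[
\int_0^T\!\!\int_\R\cD_\lambda\,dxds\le C\int_0^T\!\!\int_\R
\big(|\lambda-\lambda^0I_{E_N}|+\varrho I_{E_N^c}\big)dxds.
\]
Choose $N$ large, then $\lambda^1$ close to $\lambda^0I_{E_N}$ in $L^1$, and then
$\varepsilon$ small. The right side becomes arbitrarily small. Hence (\ref{up})
holds without the term $\cD_\lambda$.

Step 5: Conclusion.

The function $-\cH(s,x,-y,-p,-z)$ is also nondecreasing in $z$, and it satisfies
(\ref{str}) and the conclusion of Proposition \ref{tan}. Its scheme is solved by
$-y_j$. So Steps 2--4 give the same bound for $-\int\underline w(\bar s,x)dx$.
Adding the two bounds, we see that
$\mathcal A(s)=\int_\R(\overline w-\underline w)(s,x)dx$ satisfies
$\mathcal A(\bar s)\le20\Lambda\int_0^{\bar s}\mathcal A(s)ds$ for every
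$\bar s\in[0,T]$. Gronwall's inequality gives $\mathcal A\equiv0$.
\end{proof}

The two theorems combine into the following characterization.

\begin{corollary}\label{cor}
Let $t\in[0,T)$, let $W:\R\to\R$ be Lipschitz and let $a\le b$. Assume (G1). In
(ii) and (iii), assume also (G2) if $a<b$.
\begin{description}
\item[(i)] $W=V(t,\cdot)$ for some system if and only if $W$ is an indefinite
Riemann integral.
\item[(ii)] There are a system, an optimal control and $P\in\tilde{\cP}_t^*$ with
\[
V(t,X_t^*+\cdot)=W,\quad p_t=a,\quad\bar p_t=b,\quad P\text{-a.s.},
\]
if and only if $W$ is an indefinite Riemann integral and (\ref{comp}) holds.
\item[(iii)] If the first equality in (ii) is weakened to
$V(t,X_t^*+x)=W(x)+O(x^2)$ as $x\to0$, then (\ref{comp}) alone is necessary and
sufficient.
\end{description}
\end{corollary}

\begin{proof}
Necessity follows from Theorems \ref{nec} and \ref{known}(ii). Sufficiency in (ii)
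is Theorem \ref{real}. For (i), translate a point of differentiability of $W$ to
the origin and use Theorem \ref{real} with $a=b=W'(0)$. For (iii), interpolate $W$
linearly at the points $0$ and $\pm1/n$, $n\ge1$, and extend by constants outside
$[-1,1]$. The interpolant is Lipschitz, belongs to $\cR$ and differs from $W$ by
$O(x^2)$, so (ii) applies to it.
\end{proof}

We end with an explicit generator and three profiles.

\begin{example}\label{ex}
Let $\underline\sigma^2\le c_1<c_2<\bar\sigma^2$ and
\[
\tilde G(z)=\max_{\underline\sigma^2\le\gamma\le\bar\sigma^2}
\Big\{\frac12\gamma z-\operatorname{dist}(\gamma,[c_1,c_2])^2\Big\}.
\]
This generator has a corner at $0$, and $\tilde G(z)=c_2z/2+z^2/16$ for small
$z>0$. So (G1)--(G2) hold. By Theorem \ref{real}, each of the following situations
occurs for all $t\in[0,t_0]$ and all $P\in\cP$, with $t_0<T$ arbitrary.
\begin{description}
\item[(i)] Take $W(x)=x\sin\log|x|$ and $[a,b]=[-1,1]$. Both
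$D_x^{1,-}V(t,X_t^*)$ and $D_x^{1,+}V(t,X_t^*)$ are empty.
\item[(ii)] Take $W(x)=-|x|\sin^2\log|x|$ and $a=b=0$. Then $p_t=\bar p_t$ and
$D_x^{1,+}V(t,X_t^*)=\{p_t\}$, yet $V(t,\cdot)$ has neither a left nor a right
derivative at $X_t^*$. This case uses only (G1).
\item[(iii)] Take $W(x)=\max(a'x,b'x)$ with $a\le a'\le b'\le b$. Then
$D_x^{1,-}V(t,X_t^*)=[a',b']$ is an arbitrary closed subinterval of
$[p_t,\bar p_t]$.
\end{description}
\end{example}

\section*{Appendix}

We prove the properties of the scheme (\ref{sch}) used in Step 1 of the proof of
Theorem \ref{nec}. The convergence argument is that of Barles and Souganidis
\cite{BS}.

\medskip
\begin{proof}[Proof of (\ref{bd}), (\ref{mon}) and the convergence]
For fixed $\Delta$, the right side of (\ref{sch}) is Lipschitz in
$(y_{j-1},y_j,y_{j+1})$, uniformly in $j$, and it is bounded by
$\Lambda\varrho(x_j)$ at $y=0$. By (A2),
$|\hat V(0,\cdot)|+|\partial_x\hat V(0,\cdot)|\le C\varrho$. Picard iteration
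therefore gives a solution for which
\[
\mathcal N(s)=\sup_j\frac{\max(|y_j(s)|,|w_j(s)|)}{\varrho(x_j)}
\]
is bounded on $[0,T]$, and $\mathcal N(0)\le C$.

Put $z_j=(w_j-w_{j-1})/\Delta$. We change the arguments of $\cH$ one at a time,
starting with $x$ in the equation for $w$. By (\ref{str}),
\begin{align*}
\dot y_j&=(\theta_1+\Lambda\Delta)z_j+\theta_2w_j+O(\varrho(x_j)+|y_j|),\\
\dot w_j&=(\theta_3+\Lambda\Delta)\frac{z_{j+1}-z_j}\Delta+\theta_4z_{j+1}
+\theta_5z_j+O(\varrho(x_j)+|y_j|+|w_j|).
\end{align*}
The coefficients depend on $(s,j)$ and satisfy $|\theta_i|\le\Lambda$ and
$\theta_1,\theta_3\ge0$. Thus each of $f=\pm y,\pm w$ satisfies
$|\dot f_j-\cL f_j|\le C(1+\mathcal N)\varrho(x_j)$ for an operator
\begin{gather*}
\cL f_j=A_j(f_{j+1}-f_j)+A_j'(f_{j-1}-f_j),\\
0\le A_j,A_j'\le C\Delta^{-2},\qquad|A_j-A_j'|\le C\Delta^{-1}.
\end{gather*}
Taylor's formula gives $\cL\varrho\le C\varrho$ and
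$\cL(x_j-x)^2\le C(1+|x_j-x|)$.

Take a constant $\vartheta\ge A_j+A_j'$, which may depend on $\Delta$. Then
$\cL+\vartheta$ has nonnegative coefficients, so
$|(\cL+\vartheta)f_j|\le(\vartheta+C)\mathcal N\varrho(x_j)$. Integrating the
equation for $e^{\vartheta s}f_j$ yields
\[
e^{\vartheta s}(1+\mathcal N(s))\le1+\mathcal N(0)
+(\vartheta+C)\int_0^se^{\vartheta s'}(1+\mathcal N(s'))ds'.
\]
By Gronwall's inequality, $1+\mathcal N(s)\le(1+\mathcal N(0))e^{Cs}$. This is
(\ref{bd}).

For $\ell\ge1$, the maximum of $f_j-\ell(x_j-x)^2$ is attained at an index with
$|x_j-x|\le C$. At that index, $\dot f_j\le\ell\cL(x_j-x)^2+C\le C\ell$. This
proves (\ref{mon}), and the same statement for $\pm y$. Taking $x=x_j$ in the
latter and using $|w|\le C$, we get
\[
|y_j(s')-y_j(s)|\le C\ell^{-1}+C\ell|s'-s|\quad\text{for all }\ell\ge1.
\]
So the interpolations of $y$ are equicontinuous.

Let $\bar V$ be a locally uniform limit point of them. Suppose that $\phi$ is
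smooth and that $\bar V-\phi$ has a strict local maximum at an interior point.
Then $y_j(s)-\phi(s,x_j)$ has local maxima at points converging to it. At these
points, the monotonicity of $\cS_j$ gives
\[
\partial_s\phi\le\cS_j\Big(\frac{\phi(s,x_j)-\phi(s,x_{j-1})}\Delta,
\frac{\phi(s,x_{j+1})-\phi(s,x_j)}\Delta\Big).
\]
In the limit,
$\partial_s\phi\le\cH(s,x,\bar V,\partial_x\phi,\partial_{xx}^2\phi)$. Minima are
treated in the same way. Since $|\bar V|\le C\varrho$, undoing the change of
variables turns $\bar V$ into a viscosity solution of (\ref{HJB}) with quadratic
growth. Theorem \ref{DPP} gives $\bar V=\hat V$.
\end{proof}

\end{document}
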